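# Optimal multiplier sets of every order in parametric programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a parametric problem satisfying the Mangasarian–Fromovitz condition and the strong second order sufficient condition at every multiplier, we determine which Lagrange multipliers the derivatives of the data up to order $k\ge2$ leave possible as limits along a given direction. These sets form a decreasing chain of polytopes. With $p$ active inequality constraints, the chain has at most $2^p$ distinct members, and for analytic data it ends at the true limit set. Under the constant rank condition it has at most $p$ distinct members, each obtained by linear programming. Without that condition, there are strictly convex quadratic problems with $p=4M+4$ whose multiplier set is a segment and whose chain has at least $2^M$ distinct members.

**Keywords:** Parametric programming, sensitivity analysis, non-unique Lagrange multipliers, constant rank, extended formulations

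**AMS subject classifications.** 90C31, 90C30, 90C20, 52B12

## 1. Introduction

Let $f$, $g$ and $h$ be twice continuously differentiable maps from $\mathbb R^n\times\mathbb R^m$ to $\mathbb R$, $\mathbb R^p$ and $\mathbb R^q$, and consider the family of problems

$$(P_x):\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad h(x,y)=0 .$$

Fix a parameter $\bar x$, a Karush–Kuhn–Tucker (KKT) point $\bar y$ of $P_{\bar x}$, and a direction $d\ne0$. We assume throughout that the Mangasarian–Fromovitz condition holds, and that the strong second order sufficient condition holds for every multiplier. Then $\bar y$ continues to a locally unique solution function $y(x)$, and the multipliers at $\bar y$ form a polytope $U$. Along the ray $\bar x+td$, only a part of $U$ remains relevant. This is the set $V(d)$ of cluster points, as $t\downarrow0$, of the multipliers at $y(\bar x+td)$.

Since $V(d)$ is defined through the perturbed problems, sensitivity analysis replaces it by estimates computed at the reference point. Dempe [9] showed that $V(d)$ lies in the solution set $S^1(d)$ of a linear program over $U$. Ralph and Dempe [16] proved that, under the constant rank condition, every element of $S^1(d)$ yields the directional derivative of $y(\cdot)$. Second order auxiliary problems over $S^1(d)$, which need no rank condition, were developed by Shapiro [18] and by Auslender and Cominetti [2]; see the monograph of Bonnans and Shapiro [6]. Recently, Khatana and Panda [13] introduced a second linear program, with solution set $S^2(d)$. They obtained $V(d)\subseteq S^2(d)\subseteq S^1(d)$ for convex problems with constant rank, and identified the determination of $V(d)$ as the main obstacle in their analysis.

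This suggests the following question. *What is the best estimate of $V(d)$ that $k$ derivatives can give, and how many times can it improve as $k$ grows?* We construct sets $V^1(d)\supseteq V^2(d)\supseteq\cdots$, defined as far as the data are continuously differentiable, with the following properties.

1. For $k\ge2$, the set $V^k(d)$ is the best possible estimate among problems with $C^k$ data and prescribed derivatives up to order $k$. It also gives the shadow prices of perturbations of size $t^k$.
2. The sets $V^k(d)$ together have at most $2^p$ extreme points. For analytic data, $V^k(d)=V(d)$ for large $k$.
3. Under constant rank, the $V^k(d)$ are faces of $U$ given by successive linear programs, and at most $p$ are distinct. The first two are $S^1(d)$ and $S^2(d)$.
4. Without constant rank, every finite decreasing chain of nonempty polytopes occurs up to affine isomorphism. Moreover, $4M+4$ constraints can produce $2^M$ distinct sets inside a segment $U$.

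Thus the largest number of distinct estimates is exactly $p$ with constant rank, and $2^{\Theta(p)}$ without it.

Two known exponential phenomena are related to the last result. Murty [15] gave parametric linear programs with exponentially many breakpoints. His constraint matrix is fixed, and by the third result a fixed matrix cannot produce a long chain. Allamigeon et al. [1] constructed central paths whose asymptotic exponents pass through exponentially many regimes. Here it is the finite limiting price of one constraint that changes exponentially often. Our construction adapts the reflection technique of Ben-Tal and Nemirovski [4] and Kaibel and Pashkovich [12].

Section 2 contains notations, known results and a growth estimate. Optimality of the sets $V^k(d)$ is proved in Section 3, and their structure is studied in Section 4. Section 5 gives the constructions without constant rank.

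## 2. Preliminaries

Inactive constraints play no role locally, so we assume $g(\bar x,\bar y)=0$ and $p\ge1$.

**Notations**

- $\bar z:=(\bar x,\bar y)$, $x_t:=\bar x+td$ and $\Lambda_p:=\{1,\dots,p\}$.
- Gradients are row vectors, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones.
- $G:=(g,h)$ and $W:=\mathbb R^p_+\times\mathbb R^q$. Elements of $W$ are written $w=(u,v)$, and $J(u):=\{i:u_i>0\}$.
- $L(x,y,w):=f(x,y)+w^TG(x,y)$ and $U:=\{w\in W:\nabla_yL(\bar z,w)=0\}$.
- For $\beta=(\beta_g,\beta_h)\in\mathbb R^{p+q}$, the problem $P_{x,\beta}$ is $P_x$ with $G$ replaced by $G+\beta$. The *slack* of a feasible point $y$ is $-g(x,y)-\beta_g$.
- The *$k$-jet* of the problem consists of the derivatives of $(f,G)$ at $\bar z$ of orders $0,\dots,k$.

**Assumptions**

- **(A1)** $f$ and $G$ are of class $C^{\bar k}$ near $\bar z$, where $2\le\bar k\le\infty$.
- **(A2)** $\nabla_yh(\bar z)$ has full row rank, and some $a$ satisfies $\nabla_yg(\bar z)a<0$ and $\nabla_yh(\bar z)a=0$.
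- **(A3)** For every $w\in U$, the matrix $\nabla^2_{yy}L(\bar z,w)$ is positive definite on the common kernel of $\nabla_yh(\bar z)$ and $\nabla_yg_i(\bar z)$, $i\in J(u)$.
- **(A4)** For every $I\subseteq\Lambda_p$, the family $\big((\nabla_yg_i)_{i\in I},(\nabla_yh_i)_{i\in\Lambda_q}\big)$ has constant rank near $\bar z$.

Assumptions A1–A3 are in force throughout, and $k$ is an integer with $1\le k\le\bar k$. Assumption A4 is used only where it is stated. Convexity is not assumed.

The following theorem collects the stability results that we need.

**Theorem 2.1.**

*(i) For $(x,\beta)$ near $(\bar x,0)$, the problem $P_{x,\beta}$ has exactly one KKT point $y(x,\beta)$ in a fixed small ball about $\bar y$. This point is a local minimizer and depends continuously on $(x,\beta)$.*

*(ii) $U$ is a nonempty polytope. The multipliers at $y(x,\beta)$ are uniformly bounded near $(\bar x,0)$, and their cluster points as $(x,\beta)\to(\bar x,0)$ lie in $U$.*

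*(iii) The function $y(x):=y(x,0)$ has a directional derivative $y'(\bar x;d)$.*

*Proof.* For (i), see Theorem 7.2 of Kojima [14]. For (ii), see Robinson [17]. For (iii), see [9, 18] and Theorem 1 of [16]. □

Write $y_t:=y(x_t)$, so that $y_t=\bar y+O(t)$, and let $U_t$ be the multiplier set at $y_t$. Then

$$V(d)=\{\lim w_j:\ w_j\in U_{t_j},\ t_j\downarrow0\}\neq\emptyset .$$

With $d_z:=(d,y'(\bar x;d))$, the sets of [9] and [13] are

$$S^1(d):=\operatorname*{arg\,max}_{w\in U}\ w^T\nabla_xG(\bar z)d,\qquad S^2(d):=\operatorname*{arg\,max}_{w\in S^1(d)}\ \sum_i w_i\,d_z^T\nabla^2G_i(\bar z)d_z .$$

The next lemma is a uniform form of the usual augmented Lagrangian growth estimate. Closely related estimates underlie Theorem 1.1 of Benko and Rockafellar [3]. We need a version for inexact multipliers.

**Lemma 2.1.** *There are $c_0,C_0,\varepsilon>0$ with the following property. Let $y$ and $\tilde y$ be feasible for $P_{x,\beta}$ and $P_{x,\tilde\beta}$, with slacks $s$ and $\tilde s$, and let $w\in W$. Suppose $|x-\bar x|$, $|y-\bar y|$, $|\tilde y-\bar y|$, $|\beta|$, $|\tilde\beta|$ and $\operatorname{dist}(w,U)$ are at most $\varepsilon$. Then*

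$$\begin{aligned}f(x,\tilde y)-f(x,y)-w^T(\tilde\beta-\beta)\ \ge\ &c_0\big(|\tilde y-y|^2+u^T\tilde s\big)\\&-C_0\big(|\nabla_yL(x,y,w)|^2+u^Ts+|\tilde\beta-\beta|^2\big).\end{aligned}\tag{1}$$

*Proof.* Since $U$ is compact, it suffices to treat $w$ near a fixed $\bar w\in U$. Let $\mathcal I$ consist of $J(\bar u)$ and the indices of the equality constraints. By A3 and the Finsler–Debreu lemma [8], there are $\rho,\alpha>0$ such that

$$\nabla^2_{yy}L(\bar z,\bar w)+\rho\sum_{i\in\mathcal I}\nabla_yG_i(\bar z)^T\nabla_yG_i(\bar z)\succeq8\alpha I .$$

Put $\delta:=\tilde y-y$ and $\Delta:=G(x,\tilde y)-G(x,y)$. On sufficiently small neighborhoods, Taylor's formula gives

$$\begin{aligned}L(x,\tilde y,w)-L(x,y,w)+\frac\rho2|\Delta_{\mathcal I}|^2&\ge\nabla_yL(x,y,w)\delta+2\alpha|\delta|^2\\&\ge\alpha|\delta|^2-\frac{|\nabla_yL(x,y,w)|^2}{4\alpha}.\end{aligned}$$

We have $\Delta=-(\tilde\beta-\beta)-(\tilde s-s,0)$. Hence the difference of the Lagrangians equals the left side of (1) plus $u^Ts-u^T\tilde s$.

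After shrinking the neighborhoods, $\rho s_i\le u_i/2$ and $\rho\tilde s_i\le u_i/2$ for $i\in J(\bar u)$. Therefore

$$\frac\rho2|\Delta_{\mathcal I}|^2\le\rho|\tilde\beta-\beta|^2+\rho\sum_{i\in J(\bar u)}(s_i^2+\tilde s_i^2)\le\rho|\tilde\beta-\beta|^2+\tfrac12u^T(s+\tilde s).$$

Substitution gives (1). □

For $w\in W$, define the residual

$$R(t,w):=|\nabla_yL(x_t,y_t,w)|^2-u^Tg(x_t,y_t).$$

It is a sum of two nonnegative terms, and it vanishes exactly on $U_t$.

**Lemma 2.2.** *There is $C_1>0$ such that the following holds for small $t$ and $\beta$. If $\tilde y$ is near $\bar y$ and feasible for $P_{x_t,\beta}$ with slack $\tilde s$, and $w\in W$ is near $U$, then*

$$R(t,w)\le C_1\big(|\nabla_yL(x_t,\tilde y,w)|^2+u^T\tilde s+|\beta|\big).\tag{2}$$

*Proof.* Choose $w^*\in U_t$. Apply (1) first at $(y_t,0,w^*)$ and then at $(\tilde y,\beta,w)$:

$$f(x_t,\tilde y)-f(x_t,y_t)-w^{*T}\beta\ge-C_0|\beta|^2,$$

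$$\begin{aligned}f(x_t,y_t)-f(x_t,\tilde y)+w^T\beta\ge{}&c_0\big(|\tilde y-y_t|^2-u^Tg(x_t,y_t)\big)\\&-C_0\big(|\nabla_yL(x_t,\tilde y,w)|^2+u^T\tilde s+|\beta|^2\big).\end{aligned}$$

Add these inequalities. Since $w$ and $w^*$ are bounded, $|\tilde y-y_t|^2-u^Tg(x_t,y_t)$ is at most a constant times the bracket in (2). The result follows because $\nabla_yL$ is Lipschitz in $y$. □

## 3. Multiplier sets of higher order

Define $V^0(d):=U$ and

$$V^k(d):=\{\lim w_j:\ w_j\in W,\ t_j\downarrow0,\ R(t_j,w_j)=o(t_j^k)\}.$$

We omit $d$ from now on. A diagonal argument shows that $V^k$ is closed, and clearly $V\subseteq V^k\subseteq V^{k-1}\subseteq U$.

Call $w(\cdot):(0,t_0)\to W$ a *$k$-curve* if it is semialgebraic, has a limit as $t\downarrow0$, and satisfies $R(t,w(t))=o(t^k)$. We use the standard properties of semialgebraic sets and functions from [5].

**Lemma 3.1.**

*(i) Let $r=\max(k,2)$. Suppose $\tilde P$ has $C^r$ data and the same $r$-jet as $P$, and let $\tilde R$ be its residual. For $t_j\downarrow0$ and convergent $w_j\in W$, we have $R(t_j,w_j)=o(t_j^k)$ if and only if $\tilde R(t_j,w_j)=o(t_j^k)$.*

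*(ii) Every point of $V^k$ is the limit of a $k$-curve.*

*(iii) Let $w(\cdot)$ and $\tilde w(\cdot)$ be $k$-curves, and let $\theta(\cdot)$ be a bounded semialgebraic function. If $w+\theta(\tilde w-w)$ takes values in $W$, then it is a $k$-curve. In particular, $V^k$ is convex.*

*Proof.* (i) The problem $\tilde P$ satisfies A2 and A3 with the same $U$, so its solution satisfies $\tilde y_t=\bar y+O(t)$. The point $\tilde y_t$ is feasible for $P_{x_t,\beta_t}$ with slack $-\tilde g(x_t,\tilde y_t)$, where

$$\beta_t:=(\tilde G-G)(x_t,\tilde y_t)=o(t^r).$$

For bounded $w$, the gradients $\nabla_yL$ and $\nabla_y\tilde L$ differ by $o(t^{r-1})$ at $(x_t,\tilde y_t,w)$.

Suppose $\tilde R(t_j,w_j)=o(t_j^k)$. Then $\lim w_j\in U$. Since $2r-2\ge r\ge k$, inequality (2) gives $R(t_j,w_j)=o(t_j^k)$. The converse follows by symmetry.

(ii) By (i), we may replace the data by their Taylor polynomials of degree $r$. Then $y_t$, being the unique KKT point in a ball, is semialgebraic in $t$. Hence $R$ is semialgebraic. For $w^0\in V^k$, the point $(0,w^0,0)$ lies in the closure of

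$$\{(t,w,e):\ 0<t<t_0,\ w\in W,\ R(t,w)\le e\,t^k\}.$$

The curve selection lemma gives a semialgebraic arc in this set tending to $(0,w^0,0)$. Its first coordinate is positive and tends to zero, so it is strictly monotone near the endpoint. Reparametrize the arc by $t$.

(iii) Both $\nabla_yL(x_t,y_t,w)$ and $u^Tg(x_t,y_t)$ are affine in $w$. They are $o(t^{k/2})$ and $o(t^k)$, respectively, along the two curves, and hence along the combination. The combination converges because a bounded semialgebraic function has a limit. Constant $\theta\in[0,1]$, together with (ii), gives convexity. □

The next theorem shows that $V^k$ is exactly what the $k$-jet leaves undecided.

**Theorem 3.1.** *Let $k\ge2$. The set $V^k$ depends only on $d$ and the $k$-jet. Every problem $\tilde P$ with $C^k$ data and this $k$-jet has limit set $\tilde V\subseteq V^k$. Equality holds for one such problem of the form $\tilde P_x=P_{x,\beta(x)}$.*

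*Proof.* Lemma 3.1(i) gives $\tilde V\subseteq\tilde V^k=V^k$. To attain equality we use a proximal version of the argument of Brøndsted and Rockafellar [7].

Let $w^0\in V^k$ be the limit of a $k$-curve $\hat w(\cdot)$. For small $t$, minimize

$$f(x_t,y)-f(x_t,y_t)-\hat w(t)^T\beta+\frac{|\beta|^2}{2t^k}$$

over all $(y,\beta)$ such that $|y-\bar y|\le\varepsilon$, $|\beta|\le\varepsilon$ and $y$ is feasible for $P_{x_t,\beta}$. This set is compact, and the value at $(y_t,0)$ is zero. By (1), a minimizer satisfies

$$c_0|y-y_t|^2+\Big(\frac1{2t^k}-C_0\Big)|\beta|^2\le C_0R(t,\hat w(t))=o(t^k).$$

Thus $y\to\bar y$ and $\beta=o(t^k)$, so the two ball constraints are inactive for small $t$. The remaining constraints have linearly independent gradients in $(y,\beta)$. The KKT conditions therefore show that $y=y(x_t,\beta)$, with multiplier $\hat w(t)-\beta/t^k$. This multiplier tends to $w^0$.

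Now take a sequence $(w^j)$ in $V^k$ that has every point of $V^k$ as a cluster point. By the preceding paragraph, we can choose $t_j>0$ and $\beta^j$ such that

- $t_{j+1}<t_j/4$ and $|\beta^j|\le t_j^k/j$;
- some multiplier at $y(x_{t_j},\beta^j)$ lies within $1/j$ of $w^j$.

Let $\chi$ be a smooth function supported in $(1/2,2)$ with $\chi(1)=1$, and put

$$\beta(x):=\sum_j\chi\!\left(\frac{d^T(x-\bar x)}{|d|^2t_j}\right)\beta^j .$$

The terms have disjoint supports, and the $j$th term has $C^k$ norm $O(1/j)$. Hence the series converges in $C^k$, and all derivatives of $\beta$ up to order $k$ vanish at $\bar x$. Since $\beta(x_{t_j})=\beta^j$, the limit set of $P_{x,\beta(x)}$ contains $V^k$. □

The shift $\beta(x)$ preserves both A4 and convexity in $y$. The estimate is therefore also optimal within either of these classes of $C^k$ problems.

Next we relate $V^k$ to the local optimal value $\phi(x,\beta):=f(x,y(x,\beta))$. The result is a higher order counterpart of the classical marginal value formula (see [6, 11]).

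**Theorem 3.2.** *For every $\beta\in\mathbb R^{p+q}$,*

$$\lim_{\tau\downarrow0}\ \limsup_{t\downarrow0}\ \left|\frac{\phi(x_t,\tau t^k\beta)-\phi(x_t,0)}{\tau t^k}-\max_{w\in V^k}w^T\beta\right|=0 .$$

*Proof.* Denote the quotient by $D(\tau,t)$ and the maximum by $\sigma$. Apply (1) at $(y_t,0,w(t))$, where $w(\cdot)$ is a $k$-curve tending to a maximizer. This gives $\liminf_{t\downarrow0}D(\tau,t)\ge\sigma$ for every $\tau>0$.

Let $w_{\tau,t}$ be a multiplier at $y(x_t,\tau t^k\beta)$. From (1) at this point, and from (2),

$$D(\tau,t)\le w_{\tau,t}^T\beta+C_0\tau t^k|\beta|^2,\qquad R(t,w_{\tau,t})\le C_1\tau t^k|\beta| .$$

By the second inequality, all cluster points of $w_{\tau,t}$ as $(\tau,t)\to(0,0)$ lie in $V^k$. The first then gives $\limsup_{(\tau,t)\to(0,0)}D(\tau,t)\le\sigma$. □

We call $\max\{u_i:w\in V^k\}$ the *price of order $k$* of the $i$th inequality constraint.

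## 4. Properties of the multiplier sets

The sets $V^k$ need not be faces of $U$, and a strict inclusion need not lower their dimension. Nevertheless, they change only finitely often.

**Theorem 4.1.**

*(i) There is a set of at most $2^p$ points that contains the extreme points of every $V^k$, $k\ge1$. Consequently, each $V^k$ is a polytope, and at most $2^p$ of these sets are distinct.*

*(ii) If the data are real analytic, then $V^k=V$ for all large $k$.*

*Proof.* (i) Each component $u_i(t)$ of a $k$-curve is either positive for all small $t$ or zero for all small $t$. Call the set of indices of the first kind its *support*.

Let $w^0$ be an extreme point of $V^k$. Among the $k$-curves tending to $w^0$, choose $w(\cdot)$ with minimal support $B$. We claim that every $k$-curve $\tilde w(\cdot)$ with support contained in $B$ tends to $w^0$.

Suppose instead that its limit is $\tilde w^0\ne w^0$. Put

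$$\theta(t):=\max\{\theta\in[0,1]:\ u(t)+\theta(u(t)-\tilde u(t))\ge0\}.$$

This function is semialgebraic and has a limit $\theta_0$. By Lemma 3.1(iii), $\hat w:=w+\theta(w-\tilde w)$ is a $k$-curve. Its support is contained in $B$, and its limit is $w^0+\theta_0(w^0-\tilde w^0)$.

- If $\theta_0>0$, then $w^0$ lies strictly between two distinct points of $V^k$. This contradicts extremality.
- If $\theta_0=0$, then $\hat w(t)\to w^0$. Also $\theta(t)<1$ for small $t$, so some component of $\hat u(t)$ with index in $B$ vanishes. This contradicts the minimality of $B$.

The claim follows.

Suppose now that extreme points of $V^k$ and $V^l$, with $k\le l$, receive the same set $B$. An $l$-curve is a $k$-curve, so the two points coincide by the claim. There are $2^p$ possible sets $B$, which proves the first assertion.

Each $V^k$ is compact and convex, and hence is a polytope. At every strict inclusion, an extreme point of the larger set is lost permanently. Since all the sets are nonempty, at most $2^p$ are distinct.

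(ii) For small $t>0$, let

$$e(t):=\min\{R(t,w):\ w\in W,\ \operatorname{dist}(w,U)\le1,\ \operatorname{dist}(w,U_t)\ge t\},$$

with $e(t):=1$ if the set is empty. By compactness, $e(t)>0$. The function $e$ is definable in the structure of globally subanalytic sets, which is polynomially bounded [10]. Thus $e(t)\ge t^{k_0}$ for some integer $k_0\ge1$ and all small $t$.

If $w_j$ converges and $R(t_j,w_j)=o(t_j^{k_0})$, it follows that $\operatorname{dist}(w_j,U_{t_j})<t_j$ for large $j$. Hence $V^{k_0}\subseteq V$. □

Part (ii) fails for $C^\infty$ data. For $\min\frac12(y-1)^2$ subject to $y\le0$ and $y\le e^{-1/x^2}$, at $\bar x=0$, every $V^k$ is the segment $U$, while $V=\{(1,0)\}$.

### 4.1. The constant rank case

Call a curve $\eta(t)=\bar y+O(t)$ *$k$-feasible* if $g(x_t,\eta(t))\le o(t^k)$ and $h(x_t,\eta(t))=o(t^k)$. For such a curve, put

$$F(\eta):=\{w\in U:\ g_i(x_t,\eta(t))=o(t^k)\text{ for all }i\in J(u)\}.$$

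**Lemma 4.1.** *Suppose that $k=1$ or that A4 holds. If $\eta$ is $k$-feasible and $F(\eta)\ne\emptyset$, then $F(\eta)=V^k$.*

*Proof.* For $w,\tilde w\in U$, let $\mathcal I(w,\tilde w)$ consist of the indices $i\le p$ with $u_i\ne\tilde u_i$, together with the indices of all equality constraints. The vector $w-\tilde w$ is supported in this set, and

$$(w-\tilde w)^T\nabla_yG(\bar z)=0.\tag{3}$$

*Step 1: the curve $\eta(t)=y_t$.* Lemma 3.1(ii) gives $V^k\subseteq F(\eta)$. Conversely, let $w\in F(\eta)$. If $k=1$, then $R(t,w)=O(t^2)+o(t)$, so $w\in V^1$.

Under A4, choose $\tilde w_j\in U_{t_j}$ tending to some $\tilde w\in V\subseteq F(\eta)$, and let $\mathcal I=\mathcal I(w,\tilde w)$. The kernel of a continuous matrix function of constant rank varies continuously. By (3), there are therefore vectors $\zeta_j\to w-\tilde w$, supported in $\mathcal I$, with $\zeta_j^T\nabla_yG(x_{t_j},y_{t_j})=0$.

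Fix $0<\theta<1$. For $i\in\mathcal I\cap\Lambda_p$ we have $(1-\theta)\tilde u_i+\theta u_i>0$, so $\tilde w_j+\theta\zeta_j\in W$ for large $j$. These indices lie in $J(u)\cup J(\tilde u)$, and hence

$$R(t_j,\tilde w_j+\theta\zeta_j)=-\theta\sum_{i\in\mathcal I\cap\Lambda_p}\zeta_{j,i}\,g_i(x_{t_j},y_{t_j})=o(t_j^k).$$

Thus $\tilde w+\theta(w-\tilde w)\in V^k$. Letting $\theta\uparrow1$ gives $w\in V^k$.

*Step 2: independence of the curve.* Let $\eta$ and $\tilde\eta$ be $k$-feasible, with $w\in F(\eta)$ and $\tilde w\in F(\tilde\eta)$. Put $\mathcal I=\mathcal I(w,\tilde w)$ and $\Delta:=G(x_t,\eta(t))-G(x_t,\tilde\eta(t))$. We first show that

$$(w-\tilde w)^T\Delta=o(|\Delta_{\mathcal I}|)+o(t^k).\tag{4}$$

For $k=1$, the left side is $O(t^2)$ by (3).

Under A4, choose $B\subseteq\mathcal I$ indexing a basis among the rows of $\nabla_yG_{\mathcal I}(\bar z)$. By the constant rank theorem, $(w-\tilde w)^TG=\psi(x,G_B)$ near $\bar z$ for some $C^1$ function $\psi$. By (3), the derivative of $\psi$ in its second argument vanishes at the reference point. The mean value theorem gives (4).

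If $u_i>\tilde u_i$, then $i\in J(u)$, so $\Delta_i\ge-o(t^k)$. Similarly, $u_i<\tilde u_i$ implies $\Delta_i\le o(t^k)$. The equality components of $\Delta$ are $o(t^k)$. Hence, for some $\alpha>0$,

$$(w-\tilde w)^T\Delta\ge\alpha|\Delta_{\mathcal I}|-o(t^k).$$

Together with (4), this gives $\Delta_{\mathcal I}=o(t^k)$. Every $i\in J(u)$ belongs to $\mathcal I$ or to $J(\tilde u)$, so $w\in F(\tilde\eta)$. By symmetry, $F(\eta)=F(\tilde\eta)$. Taking $\tilde\eta(t)=y_t$ completes the proof. □

By this lemma, the optimal solution function is not needed to find $V^k$. Start with $\eta^0(t):=\bar y$ and $I^0:=\Lambda_p$. Given $\eta^{k-1}$ and $I^{k-1}$, let $\gamma^k$ be the coefficient of $t^k$ in the Taylor expansion of $G(x_t,\eta^{k-1}(t))$, and consider

$$\begin{aligned}(LP^k):\qquad\min_a\ &\nabla_yf(\bar z)a\\ \text{s.t. }&\gamma^k_i+\nabla_yg_i(\bar z)a\le0,\quad i\in I^{k-1},\\&\gamma^k_{p+i}+\nabla_yh_i(\bar z)a=0,\quad i\in\Lambda_q .\end{aligned}$$

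Take any solution $a^k$. Put $\eta^k(t):=\eta^{k-1}(t)+t^ka^k$, and let $I^k\subseteq I^{k-1}$ index the inequalities that are active at $a^k$.

**Theorem 4.2.** *We always have $V^1=S^1$. If A4 holds, then every $LP^k$ is solvable and*

$$V^k=\{w\in U:J(u)\subseteq I^k\}=\operatorname*{arg\,max}_{w\in V^{k-1}}\ w^T\gamma^k.\tag{5}$$

*In that case $V^2=S^2$, the sets $V^k$ depend on $f$ only through $\nabla_yf(\bar z)$, and at most $p$ of them are distinct. The bound $p$ is attained.*

*Proof.* We prove (5) by induction, together with two statements about the curve $(x_t,\eta^k(t))$:

- $h$ and the $g_i$ with $i\in I^k$ are $o(t^k)$;
- every other $g_i$ has a negative leading Taylor coefficient, of order at most $k$.

These statements and the first equality in (5) hold for $k=0$.

By the induction hypothesis, the dual of $LP^k$ maximizes $w^T\gamma^k$ over the nonempty compact set $V^{k-1}$. Hence both problems are solvable. By complementary slackness, the dual solution set is $\{w\in U:J(u)\subseteq I^k\}$.

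Adding $t^ka^k$ to the curve changes the $k$th Taylor coefficient of $G$ by $\nabla_yG(\bar z)a^k$ and leaves the lower ones unchanged. This proves the two statements. It follows that $\eta^k$ is $k$-feasible and that $F(\eta^k)$ is the dual solution set. Lemma 4.1 now gives (5).

The step $k=1$ does not use A4, and $\gamma^1=\nabla_xG(\bar z)d$. Thus $V^1=S^1$. The vector $y'(\bar x;d)$ is feasible for $LP^1$ and complementary to every $w\in V$, so it may be taken as $a^1$. Then $\gamma_i^2=\frac12d_z^T\nabla^2G_i(\bar z)d_z$, which gives $V^2=S^2$ under A4. The recursion involves $f$ only through $\nabla_yf(\bar z)$.

By A2, the map $w\mapsto u$ identifies $U$ with a bounded intersection of $\mathbb R_+^p$ and an affine subspace. Hence $\dim U\le p-1$, and a chain of nonempty faces of $U$ has at most $p$ members.

Finally, consider $\min\frac12(y-1)^2$ subject to $y\le x^{i+1}$, $i\in\Lambda_p$, with $\bar x=0$ and $d=1$. Here $U$ is the standard simplex, and $V^k=\{u\in U:u_i=0\text{ for }i<k\}$ for $1\le k\le p$. □

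In particular, the inclusion $V\subseteq S^2$ of [13] holds under A4 with $C^2$ data and without convexity. By Theorem 3.1, no estimate based on second derivatives improves it in this class.

## 5. Multiplier sets without constant rank

In this section $x$ is a scalar, $\bar x=0$, $\bar y=0$ and $d=1$. We use problems of the form

$$\min_y\ \tfrac12|y-b(x)|^2\quad\text{s.t.}\quad A(x)^Ty\le s(x),\tag{6}$$

where $A$, $b$ and $s$ are polynomial and satisfy the following conditions.

- **(B1)** $s(0)=0$, and $s(t)\ge0$ for small $t>0$.
- **(B2)** Some linear combination of the rows of $A(0)$ has all entries positive.
- **(B3)** For every small $t>0$, there is $u\ge0$ with $A(t)u=b(t)$ and $s(t)^Tu=0$.

By B1 and B3, the solution of (6) is $y=0$ for small $t>0$. The multipliers in B3 are bounded by B2, so $y=0$ is also a KKT point at $t=0$. Condition B2 gives A2, and A3 holds because the Hessian is the identity. Moreover,

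$$U=\{u\ge0:A(0)u=b(0)\},\qquad R(t,u)=|A(t)u-b(t)|^2+s(t)^Tu.\tag{7}$$

A problem of this form is specified by listing the equations $A(t)u=b(t)$ and the linear form $s(t)^Tu$.

For $C^\infty$ data, Section 4 shows that the $V^k$ form an eventually constant chain of polytopes, and that $V^1$ is a face of $U$. There are no further restrictions.

**Theorem 5.1.** *Let $Q^0\supseteq Q^1\supseteq\dots\supseteq Q^N$, $N\ge2$, be nonempty polytopes such that $Q^1$ is a face of $Q^0$, possibly $Q^0$ itself. There are a problem (6) satisfying B1–B3 and an injective affine map $\iota$ such that $U=\iota(Q^0)$ and $V^k=\iota(Q^{\min(k,N)})$ for every $k$.*

*Proof.* After an injective affine map, we may write $Q^0=\{\lambda\ge0:E\lambda=e\}$, where one of the equations is $\mathbf 1^T\lambda=1$. There are then a vector $\pi\ge0$ and matrices $D_k$ with

$$Q^1=\{\lambda\in Q^0:\pi^T\lambda=0\},\qquad Q^k=\{\lambda\in Q^0:D_k\lambda\le0\}\quad(2\le k\le N).$$

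Scale the matrices so that $\sum_k\|D_k\lambda\|_1\le1$ on $Q^0$. Take $u=(\lambda,(\mu^k,\nu^k)_{k=2}^N,\omega)$, with the equations

$$E\lambda=e,\qquad\mu^k-\nu^k=tD_k\lambda,\qquad\omega+\sum_k\mathbf 1^T(\mu^k+\nu^k)=t,$$

and put $s(t)^Tu:=t\pi^T\lambda+\sum_kt^{k-1}\mathbf 1^T\mu^k$. Then B1 and B2 hold, and $U=Q^0\times\{0\}$.

Given $\lambda\in Q^0$, let $\mu^k$ and $\nu^k$ be the positive and negative parts of $tD_k\lambda$. The equations then hold with some $\omega\ge0$, and

$$R(t,u)=t\pi^T\lambda+\sum_kt^k\|(D_k\lambda)^+\|_1 .$$

This vanishes on $Q^N$, which proves B3. It also shows that $Q^{\min(k,N)}\times\{0\}\subseteq V^k$.

Conversely, consider a convergent sequence with $R=o(t^k)$. Then $\pi^T\lambda\to0$. If $2\le k\le N$, we also have $\mu^k=o(t)$, and therefore

$$tD_k\lambda\le\mu^k+o(t^{k/2})=o(t).$$

So the limit lies in $Q^k\times\{0\}$ for $1\le k\le N$. For $k>N$, use $V^k\subseteq V^N$. □

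This construction uses new constraints for every member of the chain. We now show that four additional constraints can double its length. As in [4, 12], the doubling comes from an involution. Ours has a two-dimensional $(-1)$-eigenspace, which allows it to carry a bounded counter $j$ along with the scale $t^j$.

Let $0<t<1$ and $\kappa:=(1-t^2)/(1+t^2)$. For integers $i,j,c$ and $\xi\in\mathbb R^4$, define

$$X(j):=(t^{-j},\ t^j,\ jt^{-j},\ jt^j)^T,$$

$$\ell_i(\xi):=t^i\big(\xi_3-(i+\kappa)\xi_1\big)-t^{-i}\big(\xi_4-(i-\kappa)\xi_2\big),$$

$$E_c:=\begin{pmatrix}t^{-c}&0\\-t^c&0\\ct^{-c}&t^{-c}\\-ct^c&t^c\end{pmatrix},\qquad O_c:=\begin{pmatrix}-t^c&t^{-c}&0&0\\ct^c&ct^{-c}&-t^c&-t^{-c}\end{pmatrix},$$

and $\sigma_c:=I+E_cO_c$. Direct multiplication gives

$$O_cX(j)=\begin{pmatrix}t^{j-c}-t^{c-j}\\(c-j)(t^{j-c}+t^{c-j})\end{pmatrix},\qquad\sigma_cX(j)=X(2c-j).\tag{8}$$

In particular, $O_cX(j)\ge0$ for $j\le c$. Next,

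$$\ell_i(X(j))=H(j-i),\qquad H(a):=a(t^{-a}-t^a)-\kappa(t^{-a}+t^a).$$

The function $H$ is even. It is nonnegative for $|a|\ge1$, because $(t^{-a}-t^a)/(t^{-a}+t^a)\ge\kappa$ for $a\ge1$. Since the vectors $X(j)$ span $\mathbb R^4$, we obtain

$$\ell_i\circ\sigma_c=\ell_{2c-i},\qquad \ell_i(X(0))\ge0\quad\text{for odd }i.\tag{9}$$

Finally, with $a=i-c$,

$$\ell_iE_c=\big(-t^a(a+\kappa)-t^{-a}(a-\kappa),\ \ t^a-t^{-a}\big).$$

Both entries are odd in $a$ and negative for $a\ge1$. Hence

$$\ell_iE_c\ge0\ \text{ for }i\le c,\qquad\ell_iE_c\le0\ \text{ for }i\ge c.\tag{10}$$

Fix $M\ge1$, and put $N:=2^M-1$ and $c_r:=2^r-1$. Let

$$\zeta=(\rho,\mu^1,\nu^1,\dots,\mu^M,\nu^M)\in\mathbb R^{4M+1},\qquad \mu^r,\nu^r\in\mathbb R^2 .$$

Define linear functions of $\zeta$ by $\xi^0:=\rho X(0)$ and $\xi^r:=\xi^{r-1}+E_{c_r}\mu^r$. The linear forms $\xi_1^M$ and $\xi_3^M$ have nonnegative coefficients. Consider the following system in $\zeta$ and a scalar $\lambda$:

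$$\mu^r+\nu^r=O_{c_r}\xi^{r-1}\quad(r\in\Lambda_M),\qquad\xi^M_2=1,\qquad\xi^M_4=2\lambda.\tag{11}$$

Its coefficients are polynomials in $t$ and $t^{-1}$.

**Lemma 5.1.** *For every sufficiently large integer $K$, the following statements hold for all small $t>0$ and all $l\in\{0,\dots,N\}$.*

*(i) System (11) has a solution with $\zeta\ge0$, $\mathbf 1^T\zeta\le t^{-K}$, $\lambda=l$ and $\xi_3^M=2l\,t^{-4l}$.*

*(ii) If $\zeta\ge0$ and every scalar equation of (11) holds up to an error of at most $\delta$, then*

$$2\lambda\le2l+1-\kappa+t^{4l+2}\xi_3^M+t^{-K}\delta.\tag{12}$$

*Proof.* (i) Take $\rho=t^{-2l}$. Suppose that $\xi^{r-1}=\rho X(j)$, where $j$ is even and $0\le j<c_r$. By (8), $O_{c_r}\xi^{r-1}\ge0$. We may assign this vector to either $\nu^r$ or $\mu^r$, and set the other equal to zero. The two choices give $\xi^r=\rho X(j)$ and $\xi^r=\rho X(2c_r-j)$, respectively.

By induction, every even index in $[0,2c_r]$ can be reached after $r$ steps. In particular, we can reach

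$$\xi^M=\rho X(2l)=(t^{-4l},\ 1,\ 2l\,t^{-4l},\ 2l)^T.$$

The entries of the resulting $\zeta$ are polynomials in $t$ and $t^{-1}$, which gives the bound on $\mathbf 1^T\zeta$.

(ii) Put $e^r:=\mu^r+\nu^r-O_{c_r}\xi^{r-1}$. Then

$$\xi^r=\xi^{r-1}+E_{c_r}\mu^r=\sigma_{c_r}\xi^{r-1}-E_{c_r}\nu^r+E_{c_r}e^r .$$

Use the first expression when $i\le c_r$ and the second when $i>c_r$. By (9) and (10),

$$\ell_i(\xi^r)\ge\begin{cases}\ell_i(\xi^{r-1}),&i\le c_r,\\ \ell_{2c_r-i}(\xi^{r-1})+\ell_iE_{c_r}e^r,&i>c_r.\end{cases}$$

Start with $i=2l+1$ and apply this for $r=M,\dots,1$. The index remains odd, so the final term at $\xi^0$ is nonnegative by (9). Only finitely many indices occur, and they do not depend on $t$. Therefore $\ell_{2l+1}(\xi^M)\ge-t^{-K'}\delta$ for some $K'$ depending only on $M$.

Multiply by $t^{2l+1}$ and use $\xi_1^M\ge0$ to obtain

$$\xi_4^M\le(2l+1-\kappa)\xi_2^M+t^{4l+2}\xi_3^M+t^{-K'}\delta .$$

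Since $\xi_2^M\le1+\delta$ and $\xi_4^M\ge2\lambda-\delta$, inequality (12) follows. □

**Theorem 5.2.** *Let $M\ge1$ and $N=2^M-1$. There are a problem (6) satisfying B1–B3, with $2M+4$ variables and $4M+4$ inequality constraints, and an integer $k_*$, such that*

$$U=\{(\lambda,N-\lambda,0,\dots,0):0\le\lambda\le N\}$$

*and*

$$V^{k_*+4j}=\{u\in U:u_1\le N-j\},\qquad j=0,1,\dots,N .$$

*In particular, the price of order $k$ of the first constraint takes each of the $2^M$ values $0,1,\dots,N$ as $k$ varies.*

*Proof.* Choose $K\ge1$ as in Lemma 5.1. Take it large enough that all coefficients of (11) and of $\xi_3^M$ become polynomials when multiplied by $t^K$. Put $k_*:=6K+4$.

Let $u=(\lambda,\lambda',\hat\zeta,\omega)\in\mathbb R^{4M+4}$, and write $\zeta:=t^{-K-1}\hat\zeta$. The system $A(t)u=b(t)$ consists of

$$\lambda+\lambda'=N,\qquad\omega+\mathbf 1^T\hat\zeta=t,\tag{13}$$

together with the $2M+2$ scalar equations (11), each multiplied by $t^{2K+2}$. Define

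$$s(t)^Tu:=t^{k_*+4N+2}\,\xi_3^M .$$

All these data are polynomial in $t$. The vector $s(t)$ is nonnegative and vanishes at $t=0$, so B1 holds. The two rows in (13) sum to $\mathbf 1^T$, so B2 holds. The remaining equations vanish identically at $t=0$, which gives the stated form of $U$.

For $0\le l\le N$, Lemma 5.1(i) gives $u(t)\ge0$ with

$$A(t)u(t)=b(t),\qquad u(t)\to(l,N-l,0,\dots,0),\qquad s(t)^Tu(t)=2l\,t^{k_*+4(N-l)+2}.$$

The case $l=0$ proves B3, so (7) applies.

Fix $l$ and put $k:=k_*+4(N-l)$. The curves just constructed show that $V^k$ contains the points of $U$ with $u_1=0$ and $u_1=l$. By convexity, it contains the segment between them.

Conversely, consider a convergent sequence with $u\ge0$ and $R(t,u)=o(t^k)$. The linear term in (7) gives $t^{4l+2}\xi_3^M\to0$. Since $k\ge6K+4$, the quadratic term gives $|A(t)u-b(t)|=o(t^{3K+2})$. Hence (11) holds with error $\delta=o(t^K)$. As $\kappa\to1$, inequality (12) gives $\lim\lambda\le l$.

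Taking $j=N-l$ proves the theorem. □

We close with a small example of the behavior behind these constructions.

**Example 5.1.** Consider

$$\min_y\ \tfrac12(y_1-1)^2+\tfrac12y_2^2\quad\text{s.t.}\quad y_1+xy_2\le0,\quad y_1-xy_2\le0,\quad-y_2\le x^2 .$$

Conditions B1–B3 hold, while A4 fails for the first two constraints. Here $U=\{u\ge0:u_1+u_2=1,\ u_3=0\}$ and

$$R(t,u)=(u_1+u_2-1)^2+\big(t(u_1-u_2)-u_3\big)^2+t^2u_3 .$$

The objectives defining $S^1$ and $S^2$ vanish on $U$, so $S^1=S^2=U$.

The condition $R=o(t^2)$ forces $u_3=t(u_1-u_2)+o(t)$, and hence $u_1\ge u_2$ in the limit. Every such point of $U$ is obtained by taking $u_3=t(u_1-u_2)$. The condition $R=o(t^3)$ also forces $u_3=o(t)$. Therefore

$$V^1=U,\qquad V^2=\{u\in U:u_1\ge\tfrac12\},\qquad V^3=V=\{(\tfrac12,\tfrac12,0)\}.$$

Thus $V^2$ has the same dimension as $U$ but is not a face of it. The first constraint has price $1$ at orders one and two, and price $\frac12$ at all higher orders.

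## 6. Conclusion

Under A1–A3, the polytope $V^k(d)$, $k\ge2$, is the best estimate of the directional limits of multipliers that the $k$-jet of a $C^k$ problem can provide. These estimates change only finitely often, and for analytic data they reach $V(d)$. With constant rank, they continue the sets $S^1(d)$ and $S^2(d)$ to a chain of at most $p$ faces, computed by linear programming. Without constant rank, the largest number of distinct estimates for problems with at most $p$ active inequalities lies between $2^{\lfloor p/4\rfloor-1}$ and $2^p$. The exact exponential rate is not determined here.
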